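# The Temporal–Spatial Minimax Rate at Every Order for Wasserstein Curves with a Smooth Tangent Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax $W_2$-risk of forecasting a curve of distributions on $[0,1]^d$ from independent snapshots, at every order of temporal smoothness. The densities are bounded above and below. The particles following the tangent (minimal-energy) velocity have a $(k+1)$-st derivative bounded in mean square. No bound is placed on any spatial derivative of the density or the velocity. With $M$ samples in a dense design, possibly one per snapshot, the risk at horizon $h\le1$ is of order $h^{k+1}+M^{-(k+1)/(d(k+1)+1)}$ for $d\ge3$. We also obtain the exact orders for $d=1,2$, including the logarithm. This is the rate conjectured by Kim. His class uses the covariant derivative and ours the total derivative; the two coincide when $k=1$ or $d=1$. The main step is a regularity theorem for potential flows: *smoothness of the trajectories in time forces regularity of the velocity in space*. On every window of length $H$, the velocity is within $O(H^k)$ in $L^2$ of an $O(1/H)$-Lipschitz field. If the particles need not follow the tangent velocity, their smoothness gives no improvement on the exponent $1/(d+1)$ for $d\ge2$.

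## 1 Introduction

A population is sampled at successive times, and no individual is seen twice. We want to predict its distribution a time $h$ after the last sample. For a scalar signal, each additional bounded derivative improves both the horizon exponent and the statistical rate. Does the same hold for a distribution that moves by transport?

Kim [1] posed this question in Wasserstein space. Assuming that the $k$-th covariant derivative of the velocity has norm at most $\varepsilon$, he proved a lower bound with $M$-exponent $\gamma_d(k+1)/(k+1+\gamma_d)$, where $\gamma_d=\min(1/d,1/2)$. He matched it for $k=0$ and conjectured that it is attainable for every $k$. His proposed forecaster depends on two unproved hypotheses: a comparison-geometry estimate (C) and a transport-map estimation rate (S).

**Why temporal smoothness is hard to use.** To reach this rate one must pool samples over a window of length $H$ while resolving spatial detail of size $\varepsilon H^{k+1}$. During that window the detail may travel a distance of order $H$. Averaging snapshots erases it, so the samples must first be moved to a common time along an unknown flow. This seems to require a Lipschitz bound on the velocity, and the model supplies none. We show that the model nevertheless implies the regularity that is needed.

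**Contributions.** We measure smoothness along the flow of the tangent velocity $v$, by the condition $\|D_t^kv\|_{L^2(\mu_t)}\le\varepsilon$, where $D_t=\partial_t+v\cdot\nabla$.

- **Regularity in space from regularity in time.** The velocity is Lipschitz up to an error of the order of the Taylor remainder (Theorem 1). It therefore has $k/(k+1)$ spatial derivatives in $L^2$, and this exponent is sharp. The ratio of the density bounds is arbitrary.
- **Stable extrapolation.** A bounded number of marginals determine the velocity and the future of the curve up to the Taylor remainder, with errors that propagate linearly in $W_2$ (Theorem 2).
- **The minimax rate.** A transport-and-pool forecaster attains Kim's rate for all $k\ge1$ and all $d$, with a necessary logarithm when $d=2$ (Theorems 3 and 4). Neither (C) nor (S) is assumed.
- **The role of minimal energy.** For general smooth particle motions the improvement with $k$ disappears (Proposition 1).

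| Source | Order | Dimension | Additional hypothesis for the upper bound |
|---|---|---|---|
| [1] | $k=0$ | all | none |
| [1] | $k\ge1$, covariant derivative | all | (C) and (S) |
| [2] | $k=1$ | $d\ge3$ | current velocity is $O(1/H)$-Lipschitz |
| Theorem 4 | $k\ge1$, total derivative | all | none |

**Technique.** A polynomial matrix $F(t)$ whose determinant is bounded above and below cannot have a large *symmetric* logarithmic derivative $\dot FF^{-1}$. For the Jacobian of a flow with polynomial trajectories, this bounds $\nabla v$. The work lies in making that observation survive an $L^2$ perturbation. We pass to limits carried by measures on polynomial arcs, prove that these limits have Jacobians at all, and transfer their regularity back by an iteration in moving tubes.

**Scope and outline.** For $k=1$, and for all $k$ when $d=1$, our theorem establishes on the cube the rate asked for in [1, Open Problem 1], with the logarithm when $d=2$. When both $k,d\ge2$ the two derivatives differ, and we make no claim about the class defined by the covariant bound alone. Sections 4–6 state the results. Appendix B proves Theorem 1, and Appendix A contains the other proofs.

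## 2 Related work

**Forecasting distributions.** The closest result is in a later version [2] of Kim's paper. It attains the $k=1$ rate for $d\ge3$ by a polynomial-time matching, provided the window length times the Lipschitz constant of the current velocity is bounded. That model requires a gradient velocity only at the last observation time. We require it at all times, remove the Lipschitz bound, and treat every order. Prediction by Wasserstein parallel transport is studied in [4], and Wasserstein splines in [5, 6].

**Velocity estimation.** Yi, Balakrishnan and Mena [3] find minimax rates for the tangent velocity under a uniform spatial bound that is at least Lipschitz. For snapshots they assume temporal smoothness of $\partial_t\rho$ in $\dot H^{-1}$, which a moving rough density need not have. They use smoothness along trajectories when the particles are tracked. Here that kind of smoothness is exploited without tracking.

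**Regularity theory.** Identity (A.4) below is the monotonicity identity of Lasry and Lions [9]. Comparing a solution with its translates, as in Lemma 2, is familiar from mean field games [10]. The compactness iteration and the covering follow the schemes of Avellaneda–Lin [11] and Caffarelli–Peral [12]. Harmonic approximation at nearly constant density was developed for optimal transport by Goldman and Otto [13], and coverings by tubes along a flow appear in [14]. Isett [15] deduces time regularity of Euler trajectories from spatial regularity of the velocity. Theorem 1 goes in the opposite direction, for potential flows.

**Static rates.** The empirical-measure bound and the lower-bound methods are standard [17, 18, 20, 21]. Embedding a packing along time-changed geodesics is due to [1]. A multiscale hypercube for $d=2$ also appears in [3].

## 3 Setup

Fix integers $d,k\ge1$, a number $K>1$, and $\Omega=[0,1]^d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,k,K)$ unless stated otherwise. We write $\mathsf H^j$ for the $L^2$-Sobolev space of paths and $\mathbb P_k$ for the $\mathbb R^d$-valued polynomials of degree at most $k$. An unmarked norm of a vector field is that of $L^2([0,1]\times\Omega)$.

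**Definition 1 (Regular curve).** A curve $(\mu_t)_{t\in J}$ on a compact interval is *regular* if its densities satisfy $K^{-1}\le\rho_t\le K$ on $\Omega$ and $\mu_t$ is the law of $X_t$, where $\dot X_t=v_t(X_t)$. Here $v_t=\nabla\phi_t$ is tangent to the faces of $\Omega$, and $\int_J\operatorname{Lip}(v_t)\,dt<\infty$.

Being a gradient, $v$ is the Wasserstein tangent velocity, so the curve determines it. Finiteness of the last integral is the standing hypothesis of Gigli's second-order calculus [7]. *Its value enters none of our estimates.*

**Definition 2 (Order-$k$ class).** For $\varepsilon>0$, the class $\mathcal L_k(\varepsilon)$ consists of the regular curves whose paths lie in $\mathsf H^{k+1}$ almost surely and satisfy $\mathbb E|X_t^{(k+1)}|^2\le\varepsilon^2$ for a.e. $t$.

The total derivatives are defined by $(D_t^jv)(t,X_t)=X_t^{(j+1)}$. The covariant derivative $\nabla_t$ is $D_t$ followed by projection onto gradients. In dimension one this projection is the identity. In every dimension,
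$$D_tv=\partial_tv+\tfrac12\nabla|v|^2\tag{1}$$
in distributions. To see this, differentiate $\dot X_t\,f(t,X_t)\det\nabla X_t$ in time for a test function $f$, integrate, and use the symmetry of $\nabla v$. Hence $D_tv$ is a gradient and equals $\nabla_tv$.

**Observations.** We observe $N$ independent samples from $\mu_t$ at each of $n$ equally spaced times from $-L$ to $0$. The spacing is $\Delta=L/(n-1)$, and $M=Nn$. The curve belongs to $\mathcal L_k(\varepsilon)$ on $[-L,h]$, and the target is $\mu_h$ with $h\ge0$. Put
$$e_1(m)=m^{-1/2},\qquad e_2(m)=\big(m^{-1}\log(e+m)\big)^{1/2},\qquad e_d(m)=m^{-1/d}\quad(d\ge3).$$

**Lemma 1 (Two standard bounds).** Let $\mu,\nu$ have densities between $K^{-1}$ and $K$ on $\Omega$.

(i) For $f\in W^{1,2}(\Omega)$, we have $|\int f\,d(\mu-\nu)|\le\sqrt K\,\|\nabla f\|_{L^2(\Omega)}W_2(\mu,\nu)$.

(ii) The empirical measure of $m$ independent draws from $\mu$ satisfies $\mathbb E W_2^2(\hat\mu_m,\mu)\lesssim e_d(m)^2$.

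We also use Markov's inequality $\sup_I|\dot p|\lesssim|I|^{-1}\sup_I|p|$ for polynomials of bounded degree, and the following consequence of Taylor's formula for paths on $[0,1]$:
$$\|g\|_{C^k}+\|g\|_{\mathsf H^{k+1}}\lesssim\sup_{[1/4,3/4]}|g|+\|g^{(k+1)}\|_{L^2}.\tag{2}$$

## 4 Smoothness in time forces regularity in space

**Theorem 1 (Lipschitz approximation).** There is $C_*=C_*(d,k,K)$ with the following property. If $\mu\in\mathcal L_k(\varepsilon)$ on an interval $J$ of length $H$, there is a measurable field $w$ on $J\times\mathbb R^d$ with
$$\sup_t\operatorname{Lip}(w_t)\le\frac{C_*}{H},\qquad\Big(\frac1H\int_J\int_\Omega|v-w|^2\Big)^{1/2}\le C_*\,\varepsilon H^k .$$

**Corollary 1 (Spatial modulus).** For every $z\in\mathbb R^d$,
$$\Big(\frac1{|J|}\int_J\int_{\Omega\cap(\Omega-z)}|v_t(x+z)-v_t(x)|^2\Big)^{1/2}\lesssim\frac{|z|}{|J|}+\varepsilon^{\frac1{k+1}}|z|^{\frac k{k+1}}.$$

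The exponent cannot be improved. Take $Z$ uniform, $1/\ell\in\pi\mathbb N$ and $\ell=\varepsilon\tau^{k+1}$, and displace the first coordinate of $Z$ by $c\,\ell\sin(t/\tau)\sin(Z_1/\ell)$. For small $c$ this curve lies in $\mathcal L_k(\varepsilon)$. Its velocity oscillates with amplitude of order $\ell/\tau=\varepsilon^{1/(k+1)}\ell^{k/(k+1)}$ at wavelength of order $\ell$. In particular, the Lipschitz constants of the true velocities are unbounded over the class.

## 5 Stable extrapolation from finitely many marginals

Rescaling a window of length $H$ to $[0,1]$ replaces $\varepsilon$ by $\varepsilon H^{k+1}$, $h$ by $h/H$, and $v$ by $Hv$. We state the next result in these units.

**Theorem 2 (Linear stability).** There is $\kappa_0>0$ such that the following holds. Let $\mu,\nu\in\mathcal L_k(\varepsilon)$ on $[0,1+h]$ have velocities $v,u$. Let $S\subset[0,1]$ be a finite set within distance $\kappa_0$ of every point of $[0,1]$, and put $\delta_S=\max_{s\in S}W_2(\mu_s,\nu_s)$. Then
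$$\|u-v\|\lesssim\delta_S+\varepsilon,\qquad W_2(\mu_{1+h},\nu_{1+h})\lesssim(1+h)^k\delta_S+\varepsilon(1+h)^{k+1}.$$

## 6 The temporal–spatial minimax rate

**The forecaster.** Let $n_0=n_0(d,k,K)$ be a large integer. Choose a multiple $H\le L$ of $\Delta$ such that $[-H,0]$ contains at least $n_0$ snapshots, and let $M_H$ be the number of samples in this window. Rescale the window to $[0,1]$.

1. Split its snapshots into $n_0$ consecutive blocks whose sizes differ by at most one. Let $s_b$ be the last time in block $b$.
2. Fix a sequence of candidate curves that is dense in $\mathcal L_k(\varepsilon)$ for the distance $\sup_tW_2$. To each candidate $\nu$ attach a field $w^\nu$ given by Theorem 1 on $[0,1]$.
3. Move each sample in block $b$ to time $s_b$ along $w^\nu$. Let $\hat\mu_b^\nu$ be the empirical measure of the moved points.
4. Let $\hat\nu$ be the first candidate that minimizes $\mathcal R(\nu)=\max_bW_2(\hat\mu^\nu_b,\nu_{s_b})$ to within the rescaled $\varepsilon$. Report its value at the target time.

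**Theorem 3 (Upper bound).** In the original units, for every $\mu\in\mathcal L_k(\varepsilon)$,
$$\mathbb E\,W_2(\hat\nu_h,\mu_h)\lesssim\varepsilon(h+H)^{k+1}+(1+h/H)^k\,e_d(M_H).$$
The velocity $\hat u$ of $\hat\nu$ satisfies
$$\mathbb E\Big(\frac1H\int_{-H}^0\int_\Omega|\hat u-v|^2\Big)^{1/2}\lesssim\varepsilon H^k+\frac{e_d(M_H)}H.$$

**Theorem 4 (Minimax rate).** Let $H_\#$ solve $\varepsilon H_\#^{k+1}=e_d(MH_\#/L)$. Suppose that $n\ge n_0$, $H_\#\le L$ and $\max(h,H_\#)\ge\Delta$. Then
$$\inf_{\hat\nu}\sup_{\mu\in\mathcal L_k(\varepsilon)}\mathbb E\,W_2(\hat\nu,\mu_h)\asymp\min\{1,\ \varepsilon(h+H_\#)^{k+1}\}.$$
For fixed $\varepsilon$ and $L$, the statistical term $\varepsilon H_\#^{k+1}$ has order
$$M^{-\frac{k+1}{2k+3}}\ \ (d=1),\qquad\Big(\frac{\log M}M\Big)^{\frac{k+1}{2k+3}}\ \ (d=2),\qquad M^{-\frac{k+1}{d(k+1)+1}}\ \ (d\ge3).$$

**Proposition 1 (Minimal energy is needed).** Let $d\ge2$, $N=L=1$ and $h=0$. If Definition 1 no longer requires $v_t$ to be a gradient, then for every $k$ the minimax risk is at least $c\,M^{-1/(d+1)}$, with $c=c(d,k,K,\varepsilon)>0$.

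## 7 Discussion

Smooth trajectories and minimal kinetic energy together give the full hierarchy of rates. The flow is then regular enough, at the resolution being sought, that learning it costs no more than learning one distribution from the same samples.

**Remark 1 (Where the hypotheses act).** The density bounds limit compression. The gradient condition excludes shear, which can be arbitrarily strong while the trajectories stay straight and the density stays constant. Lemma 3 combines the two.

**Remark 2 (Curvature).** For smooth curves, with $a=\nabla_tv$, Otto's curvature formula [8, 7] gives
$$\|D_t^2v\|_{\mu_t}^2=\|\nabla_t^2v\|_{\mu_t}^2+\tfrac13\langle R(v,a)a,v\rangle .$$
At $k=2$, our condition thus amounts to Kim's together with a bound on this single curvature term.

**Limitations and outlook.** The constant $C_*$ comes from compactness and is not explicit. The forecaster uses $(k,K,\varepsilon)$ and is not claimed to be computationally efficient. We handle the boundary by reflection, so general convex domains would need a further argument.

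## Appendix A. Proofs

**Proof of Lemma 1.** For (i), integrate $\nabla f$ along the geodesic from $\mu$ to $\nu$, whose densities are at most $K$, and apply Cauchy–Schwarz [16].

For (ii), let $\mathsf P_s$ be the Neumann heat semigroup. It moves any probability measure by $O(\sqrt s)$ in $W_2$, and $\mathsf P_s\mu\ge K^{-1}$. Peyre's inequality [17] states that $W_2(\alpha,\beta)\le2\|\alpha-\beta\|_{\dot H^{-1}(\alpha)}$. Apply it with $\alpha=\mathsf P_s\mu$ and $\beta=\mathsf P_s\hat\mu_m$, and expand in cosines:
$$\mathbb EW_2^2(\hat\mu_m,\mu)\lesssim s+\frac1m\sum_{\xi\in\mathbb N_0^d\setminus\{0\}}|\xi|^{-2}e^{-2\pi^2s|\xi|^2}.$$
Take $s=m^{-2/d}$. ∎

**Proof of Corollary 1.** Cut $J$ into equal intervals of length $H\asymp\min\{|J|,(|z|/\varepsilon)^{1/(k+1)}\}$. Theorem 1 bounds the left side by $C(|z|/H+\varepsilon H^k)$. ∎

**Proof of Theorem 2.** Let $X,Y$ be the paths and $a,b$ the acceleration fields of $\mu,\nu$. Let $w$ approximate $v$ on $[0,1]$ as in Theorem 1, and put $\delta=\sup_{[0,1]}W_2(\mu_t,\nu_t)$. By the density bounds, $L^2$ norms along $X$, along $Y$, and for Lebesgue measure are equivalent.

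*Step 1 (the acceleration is also nearly Lipschitz).* Let $\Gamma^{t,x}$ be the integral curve of $w$ through $(t,x)$. By Gronwall's inequality, $x\mapsto\Gamma^{t,x}$ is $C$-Lipschitz into $\mathsf H^1$, and
$$\mathbb E\sup_t\|\Gamma^{t,X_t}-X\|_{\mathsf H^1}^2\lesssim\|v-w\|^2\lesssim\varepsilon^2.\tag{A.1}$$
Let $\Pi$ be Lagrange interpolation at $k+1$ fixed nodes of $[0,1]$, and set $\alpha(t,x)=(\Pi\Gamma^{t,x})''(t)$. This field is $C$-Lipschitz in $x$. Since $\|X-\Pi X\|_{\mathsf H^2}\lesssim\|X^{(k+1)}\|_{L^2}$, (A.1) gives $\|a-\alpha\|\lesssim\varepsilon$.

*Step 2 (velocities control paths).* Let $J\subset[0,1]$ be an interval, let $s\in J$, and couple $X_s,Y_s$ optimally. We have
$$|\dot X-\dot Y|\le C_*|X-Y|+|v-w|(X)+|v-w|(Y)+|u-v|(Y).$$
Gronwall's inequality gives
$$\big(\mathbb E\sup_J|X-Y|^2\big)^{1/2}\lesssim W_2(\mu_s,\nu_s)+\varepsilon+|J|^{1/2}\|u-v\|_{L^2(J\times\Omega)}.\tag{A.2}$$

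Take $J=[1/4,3/4]$, and put $E=\|u-v\|_{L^2(J\times\Omega)}$ and $D^2=\mathbb E\|X-Y\|^2_{\mathsf H^{k+1}(0,1)}$. By (2), $D\lesssim\delta+\varepsilon+E$. Now
$$(u-v)(Y)=\dot Y-\dot X+v(X)-v(Y),\qquad(b-a)(Y)=\ddot Y-\ddot X+a(X)-a(Y).$$
Replacing $v,a$ on the right by $w,\alpha$ yields
$$D+\|u-v\|+\|b-a\|\lesssim\delta+\varepsilon+E.\tag{A.3}$$

*Step 3 (marginals control velocities).* Write $v-u=\nabla f$ and $a-b=\nabla g$, with $f,g$ of spatial mean zero. By (1), $\partial_tf+\frac12(|v|^2-|u|^2)=g$, up to an integrable function of time. Thus $\partial_tf\in L^1$ and $\nabla f\in L^2$, so $f$ is an admissible test function in both continuity equations. They give
$$\frac d{dt}\int f\,d(\mu_t-\nu_t)=\int g\,d(\mu_t-\nu_t)+\frac12\int|v-u|^2\,d(\mu_t+\nu_t).\tag{A.4}$$
Multiply by a nonnegative cutoff supported in $(0,1)$ and equal to one on $J$, and integrate. By Lemma 1(i) and (A.3),
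$$E^2\lesssim\delta\,(\|u-v\|+\|b-a\|)\lesssim\delta(\delta+\varepsilon+E).$$
Hence $E\lesssim\delta+\varepsilon$, and therefore $D+\|u-v\|\lesssim\delta+\varepsilon$.

*Step 4 (finitely many times).* Apply (A.2) between each time and the nearest point of $S$. This gives $\delta\lesssim\delta_S+\varepsilon+\sqrt{\kappa_0}\|u-v\|$. For small $\kappa_0$ the last term is absorbed, so $D+\|u-v\|\lesssim\delta_S+\varepsilon$. Finally, Taylor's formula at time $1$, in the coupling that defines $D$, gives $W_2(\mu_{1+h},\nu_{1+h})\lesssim(1+h)^kD+\varepsilon h^{k+1}$. ∎

**Proof of Theorem 3.** Work in rescaled units and put $\kappa=4/n_0$. Each block spans a time at most $\kappa$ and contains at least $M_H/(2n_0)$ samples. The set $S=\{s_b\}$ is within $\kappa$ of every point of $[0,1]$. Until $n_0$ is fixed below, the constants do not depend on it.

Realize each observation as the value, at its observation time, of an independent copy $\gamma_i$ of $X$. For each block, consider the $2$-Wasserstein distance over $\mathsf H^1(0,1)$ between the law of $X$ and the empirical law of the block's paths. Let $\mathcal Z$ be the largest of these distances.

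For a candidate $\nu$ with velocity $u$, put $D_\nu(\gamma)=\|\dot\gamma-w^\nu(\cdot,\gamma)\|_{L^2(0,1)}$. This functional is $(1+C_*)$-Lipschitz on $\mathsf H^1$, and $\mathbb ED_\nu(X)^2\le K\|v-w^\nu\|^2$. Its root mean square over any block is therefore at most $C(\|u-v\|+\varepsilon+\mathcal Z)$.

By Gronwall's inequality, the $i$-th moved sample lies within $C\sqrt\kappa\,D_\nu(\gamma_i)$ of $\gamma_i(s_b)$. The empirical law of the points $\gamma_i(s_b)$ in block $b$ is within $C\mathcal Z$ of $\mu_{s_b}$. Thus, *for all candidates simultaneously*,
$$\max_bW_2(\hat\mu_b^\nu,\mu_{s_b})\lesssim\sqrt\kappa\,\|u-v\|+\varepsilon+\mathcal Z.\tag{A.5}$$

Some candidate is uniformly within $\varepsilon$ of $\mu$. By Theorem 2 and (A.5), its criterion is $O(\varepsilon+\mathcal Z)$. The same then holds for $\mathcal R(\hat\nu)$. Applying (A.5) and Theorem 2 to $\hat\nu$, we find that $\delta_S=\max_bW_2(\hat\nu_{s_b},\mu_{s_b})$ satisfies
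$$\delta_S\lesssim\sqrt\kappa\,\|\hat u-v\|+\varepsilon+\mathcal Z\lesssim\sqrt\kappa\,\delta_S+\varepsilon+\mathcal Z.$$
Fix $n_0$ so large that $\kappa\le\kappa_0$ and the first term is absorbed. Then $\delta_S\lesssim\varepsilon+\mathcal Z$.

By (A.1), $X$ is within $C\varepsilon$ in mean square of the Lipschitz function $\Gamma^{0,X_0}$ of $X_0$. Lemma 1(ii), applied to the initial points in each block, gives $\mathbb E\mathcal Z\lesssim\varepsilon+e_d(M_H)$. Apply Theorem 2 once more and undo the scaling. ∎

**Proof of Theorem 4.** *Upper bound.* The hypotheses allow an admissible window $H\ge H_\#$ with $H\asymp\min\{L,\max(h,H_\#)\}$. Since $M_H\ge MH/L$, we have $e_d(M_H)\le\varepsilon H^{k+1}$. Theorem 3 now gives the bound $C\varepsilon(h+H_\#)^{k+1}$. The loss is also at most $\sqrt d$.

*Admissible curves.* Let $f$ be a function on $\Omega$ whose extension by even reflections is smooth and has sufficiently small Hessian. For $Z$ uniform and $0\le q(t)\le1$, put $X_t=Z+q(t)\nabla f(Z)$. The maps $\mathrm{id}+q\nabla f$ are diffeomorphisms of $\Omega$, and the densities lie in $[K^{-1},K]$. The velocity has the symmetric Jacobian $\dot q\,\nabla^2f(I+q\nabla^2f)^{-1}$, so it is a gradient. The curve belongs to $\mathcal L_k(\varepsilon)$ if $\|q^{(k+1)}\|_\infty\|\nabla f\|_{L^2}\le\varepsilon$.

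Let $\nu_f$ be the law at $q=1$. We use the stability bound of [19, Theorem 6]: if one of two Brenier maps from a common source on $\Omega$ has Jacobian between $\frac12I$ and $2I$, their $L^2$ distance is at most a constant times the $W_2$ distance of their targets. The common-source coupling gives the reverse inequality. Hence
$$W_2(\nu_f,\nu_g)\asymp\|\nabla f-\nabla g\|_{L^2(\Omega)}.\tag{A.6}$$

*Extrapolation floor.* For $h>0$, take $q=(t_+/h)^{k+1}$ and $f=\pm c\min(1,\varepsilon h^{k+1})\cos\pi x_1$. The two curves have the same past. By (A.6), the risk is $\gtrsim\min(1,\varepsilon h^{k+1})$. This suffices when $H_\#<\Delta\le h$.

*Statistical floor.* Let $H_\#\ge\Delta$, and let $m\asymp MH_\#/L$ count the samples in $[-H_\#,0]$. Let $q$ be a fixed smooth step, rescaled to rise from $0$ at time $-H_\#$ to $1$ at time $0$. We use $f_\omega=\sum_l\omega_lf_l$, with signs $\omega_l$ and orthogonal gradients $\nabla f_l$.

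For $d\ge3$, divide $\Omega$ into $\ell^d$ cubes with corners $x_l$, where $\ell=\lceil(2m)^{1/d}\rceil$. Put $f_l=c\ell^{-2}\Phi(\ell(x-x_l))$ for a fixed nonzero $\Phi\in C_c^\infty((0,1)^d)$. Flipping one sign changes the data only if one of $m$ uniform points falls in the corresponding cube. The total variation distance is therefore at most $1/2$.

For $d\le2$, take
$$f_l=c\,m^{-1/2}|l|^{-2}\prod_i\cos(\pi l_ix_i),\qquad l\in\{1,\dots,\lceil m^{1/6}\rceil\}^d.$$
Then $\|f_\omega\|_{C^3}\lesssim c$. By the change-of-variables formula, flipping one sign changes each density by at most $Cc\,m^{-1/2}$ uniformly. The total Kullback–Leibler divergence is $O(c^2)$, so for small $c$ the total variation distance is again at most $1/2$.

In both cases $\sigma=(\sum_l\|\nabla f_l\|_{L^2}^2)^{1/2}\asymp c\,e_d(m)\asymp c\,\varepsilon H_\#^{k+1}$. The curves are thus admissible for small $c$. Replace any estimator by the nearest $\nu_{f_\omega}$, which at most doubles its loss. Assouad's lemma [21] and (A.6) then bound the worst expected squared loss below by a multiple of $\sigma^2$. The loss is now at most $2\sigma$, so its worst expectation is $\gtrsim\sigma$. ∎

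**Proof of Proposition 1.** Use polar coordinates $(R,\vartheta)$ in $(x_1,x_2)$, centered at $(\frac12,\frac12)$. In the coordinates $(R,\vartheta,x_3,\dots)$, place $\asymp r^{-d}$ disjoint translates $g_l$ of a fixed bump, dilated to size $r$, in the region $\frac18<R<\frac14$. Choose the bump with zero integral in $\vartheta$ and with $|g_l|\le1-K^{-1}$. Set $\rho_0=1+\sum\omega_lg_l$. Testing against the Lipschitz function $r\sum(\omega_l-\omega'_l)g_l$ shows that two such laws are separated in $W_2$ by $\gtrsim r^{d+1}$ times their Hamming distance.

Rotate each circle at a smooth angular speed $\lambda(R)\in[0,\lambda_0]$, where $\lambda_0=\min(1,\varepsilon)$ and $\lambda$ is supported in $(0,\frac12)$. Then $|X^{(k+1)}|\le\varepsilon$, and the density bounds are preserved.

Give $\lambda$ a prior under which it takes independent uniform values on thin rings covering $[\frac18,\frac14]$, interpolated across much thinner gaps. The law of the observed radii does not depend on $(\omega,\lambda)$. As the rings shrink, the probability that two observations share a ring, or that one lies in a gap, tends to zero. The law of the data given $\omega$ therefore converges in total variation to that of independent draws from the densities $1+\sum\omega_l\bar g_{l,t}$, where
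$$\bar g_{l,t}(\vartheta)=\frac1{\lambda_0}\int_0^{\lambda_0}g_l(\vartheta-\lambda t)\,d\lambda .$$

The $\vartheta$-primitive of $g_l$ has size $O(r)$ and is supported in a set of volume $O(r^d)$. Hence $\|\bar g_{l,t}\|_{L^2}^2\le C_\varepsilon r^d\min(1,r^2/t^2)$. Summing over the observation times, a sign flip has divergence at most $C_\varepsilon r^d(1+Mr)$. For $r=cM^{-1/(d+1)}$ with $c$ small, Assouad's lemma gives risk $\gtrsim r$. ∎

## Appendix B. The regularity theorem: compactness in moving tubes

We prove Theorem 1; by scaling, $J=[0,1]$. Section B.1 constructs limits with exactly polynomial trajectories. Sections B.2 and B.3 show that these limits are Lipschitz. Section B.4 returns to the original curve. In local estimates, constants may also depend on the radii and exponents displayed.

### B.1 Flows, arcs and limits

Call $(\rho,v)$ on $[0,1]\times\mathbb R^d$ a *flow* if:

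- $v_t$ is a gradient and $\int_0^1(|v_t(0)|+\operatorname{Lip}v_t)\,dt<\infty$;
- $\rho_t\,dx$ is transported by $v$, with $K^{-1}\le\rho\le K$;
- almost every trajectory lies in $\mathsf H^{k+1}$.

Write $a=D_tv$ and $G=D_t^kv$. Reflecting $\rho$ and $\phi$ evenly across the faces of $\Omega$ turns a curve in $\mathcal L_k(\varepsilon)$ into a periodic flow.

Let $Q_R=[0,1]\times B_R$, with $B_R$ open. For $P\in\mathbb P_k$, put $\|P\|=\sup_{[0,1]}|P|$ and define the *tube*
$$T(P,r)=\{(t,x):0\le t\le1,\ |x-P(t)|<r\}.$$
We denote the mean over a set $T$ by $\langle\cdot\rangle_T$. For $[s,s+\tau]\subset[0,1]$, the *zoom*
$$(t,x)\mapsto\big((t-s)/\tau,\ (x-P(t))/r\big)$$
takes flows to flows. It keeps the values of $\rho$, and replaces $v$ by $\tau(v-\dot P)/r$ and $G$ by $\tau^{k+1}G/r$.

An *arc* of a path $\gamma$ in $B_R$ is its restriction to the closure $I$ of a component of $\{t\in[0,1]:\gamma(t)\in B_R\}$. It is *alive* at the interior times of $I$. Counting the arcs of each trajectory, and integrating against $\rho_0\,dx$, gives a measure $\pi$ on arcs such that
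$$\int\!\!\int_If(t,\gamma,\dot\gamma)\,dt\,d\pi=\int_{Q_R}f(t,x,v)\,\rho\,dx\,dt\qquad\text{for all Borel }f\ge0.\tag{B.1}$$

Let $R''<R'\le R$ and $q\ge2$. An arc meeting $\bar B_{R''}$ either stays in $B_{R'}$, and then $I=[0,1]$, or crosses the annulus between the two balls. In the second case Hölder's inequality gives $(R'-R'')^q\le|I|^{q-1}\int_I1_{B_{R'}}(\gamma)|\dot\gamma|^q$. Thus
$$\int_{\gamma\text{ meets }\bar B_{R''}}|I|^{1-q}\,d\pi\lesssim1+\int_{Q_{R'}}|v|^q.\tag{B.2}$$

Rescaling (2) to $I$ gives $\sup_I|\dot\gamma|+\int_I|\ddot\gamma|\lesssim|I|^{-1}+\int_I|\gamma^{(k+1)}|^2$. Integrate this against $\pi$ and use (B.2) with $q=2$. For $R'<R$ we obtain
$$\operatorname*{ess\,sup}_t\|v_t\|_{L^1(B_{R'})}+\|a\|_{L^1(Q_{R'})}\lesssim1+\int_{Q_R}(|v|^2+|G|^2).\tag{B.3}$$

**Lemma 2 (Compactness).** Let $(\rho^n,v^n)$ be flows with $v^n$ bounded and $G^n\to0$ in $L^2(Q_{R_1})$, and let $R<R_1$. Along a subsequence, $v^n\to v$ in $L^2(Q_R)$ and $\rho^n\to\rho$ weakly-$*$ in $L^\infty(Q_R)$. The limit satisfies (B.1) for a finite measure $\pi$ on arcs in $B_R$ of elements of $\mathbb P_k$.

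*Proof.* We omit the index $n$ in the estimates. By (B.3), all terms in the derivation of (1) are integrable on smaller cylinders, so (1) holds there. For small $z$, set
$$\Phi=\phi(x+z)-\phi(x)=\int_0^1z\cdot v(x+\lambda z)\,d\lambda,\qquad\Psi=\int_0^1z\cdot a(x+\lambda z)\,d\lambda.$$
Then (1) gives
$$\partial_t\Phi+v\cdot\nabla\Phi=\Psi-\tfrac12|v(x+z)-v(x)|^2.$$
Test the continuity equation with $\zeta(x)\Phi$, where $0\le\zeta\in C_c^\infty(B_{R_1})$. Between almost any two times,
$$\tfrac12\iint\zeta\rho\,|v(x+z)-v(x)|^2=\iint\rho\,(\zeta\Psi+\Phi\,v\cdot\nabla\zeta)-\Big[\int\zeta\rho\,\Phi\Big].$$
By (B.3), the right side is at most $C|z|$, uniformly in $n$.

So the spatial mollification of $v^n$ at scale $\ell$ is within $C\sqrt\ell$ of $v^n$ in $L^2(Q_R)$. For fixed $\ell$, (1) and (B.3) bound these mollifications in $W^{1,1}\cap L^\infty(Q_R)$. Hence $(v^n)$ is precompact in $L^2(Q_R)$.

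Next consider the arcs in $B_{R_1}$ that meet $\bar B_R$, with their measures $\pi^n$. Encode an arc by the endpoints of $I$ and its affine reparametrization $g\in C^1([0,1])$. By (B.2), $\int|I|^{-1}d\pi^n$ is bounded. Also $|g|\le R_1$ and $\int\|g^{(k+1)}\|_{L^2}^2\,d\pi^n\to0$. Since $\mathsf H^{k+1}$ embeds compactly in $C^1$, the measures $\pi^n$ have bounded mass and are tight.

Any limit is carried by polynomial pieces that end only at times $0,1$ or on $\partial B_{R_1}$. Identity (B.1) passes to the limit for bounded continuous $f$ that vanish when $x\notin B_R$. Finally, cut each piece into its at most $k+1$ arcs in $B_R$. ∎

We call such a pair $(\rho,v)$ a *limit flow in $B_R$*. It has the following properties.

- The field $v_t$ is a gradient, $K^{-1}\le\rho\le K$, and the continuity equation holds.
- Estimate (B.2) holds, and so does the bound on $v$ in (B.3) with $G=0$, by the same proofs.
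- A zoom onto a tube contained in $Q_R$ is again a limit flow, as one sees by zooming the approximating flows.
- Where $v$ is bounded and Lipschitz in $x$, uniformly in $t$, every integral curve is a polynomial of degree at most $k$. Indeed, by (B.1), almost every arc is an integral curve, and these arcs pass through a dense set of points. Continuous dependence on initial data gives the claim.

### B.2 Polynomial matrices and nearly constant density

**Lemma 3 (Symmetric logarithmic derivatives).** There is $C_0\ge1$ with the following property. Let $F$ be a $d\times d$ matrix polynomial of degree at most $k$. Suppose that on an interval $I$ we have $K^{-2}\le\det F\le K^2$, and that $S=\dot FF^{-1}$ is symmetric there. Then $|S|\le C_0/|I|$ on $I$, in operator norm. If moreover $\det F$ is constant, then $S=0$.

*Proof.* Rescale to $I=[0,1]$ and put $\sigma=\max_I|S|$. We have $S=\dot F\operatorname{adj}F/\det F$. The numerator is a polynomial of bounded degree and of size at most $K^2\sigma$. Markov's inequality, applied to numerator and denominator, gives $|S^{(j)}|\lesssim\sigma$ for $j\le k$.

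Differentiating $\dot F=SF$ repeatedly gives
$$0=F^{(k+1)}F^{-1}=S^{k+1}+(\text{products of between $1$ and $k$ factors }S^{(j)}).$$
Symmetry implies $|S^{k+1}|=|S|^{k+1}$. Therefore $\sigma^{k+1}\lesssim\sigma+\sigma^k$, which bounds $\sigma$.

If $\det F$ is constant, then $S$ is a polynomial and the hypotheses hold on every interval. Let $|I|\to\infty$. ∎

**Lemma 4 (Nearly constant density).** For each $0<\delta\le2^{-d-4}$ there is $\eta>0$ such that the following holds. Suppose a limit flow in $B_1$ satisfies $\langle|v|^2\rangle_{Q_1}\le\delta$ and $\langle|\rho-c|\rangle_{Q_1}\le\eta$ for some constant $c$. Then some $P\in\mathbb P_k$ satisfies
$$P(0)=0,\qquad\|P\|\le\tfrac14,\qquad\langle|v-\dot P|^2\rangle_{T(P,1/4)}\le\delta/16.$$

*Proof.* Otherwise take counterexamples with $\eta\to0$. Approximate them by flows along a diagonal sequence and apply Lemma 2. A subsequence of their velocities converges in $L^2(Q_{1/2})$ to the velocity $v$ of a limit flow with constant density.

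Then $\operatorname{div}v=0$, so $v_t$ is harmonic. By (B.3), $v$ and all its spatial derivatives are locally bounded, uniformly in time. The local flow maps are thus smooth in space, volume preserving, and polynomial in time. Their Jacobians satisfy $\dot FF^{-1}=\nabla v$ along trajectories. Lemma 3 gives $\nabla v=0$.

Hence $v=b(t)$, with $\int|b|^2\le2^d\delta\le1/16$. The integral curve $P(t)=\int_0^tb$ belongs to $\mathbb P_k$ and has $\|P\|\le1/4$. The counterexamples' velocities converge to $\dot P$ in $L^2(T(P,1/4))$, a contradiction. ∎

### B.3 Limit flows are Lipschitz

So far, many arcs of a limit flow might pass through the same point, and there is no Jacobian. The next lemma removes both difficulties.

**Lemma 5 (One polynomial through each point).** Consider a limit flow in $B_R$. For a.e. $s$ there is a map $x\mapsto P^{s,x}\in\mathbb P_k$ such that almost every arc $\gamma$ alive at $s$ is an arc of $P^{s,\gamma(s)}$. This map is Lipschitz on each of countably many measurable sets that cover almost all of $B_R$.

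*Proof.* Fix $0<\delta\le4^{-d-2}K^{-2}$ and take $\eta$ from Lemma 4. Extend $\rho$ by $1$ outside $Q_R$. For $\tau>0$, put $J=[s,s+\tau]$ and $r_j=4^{-j}\sqrt\tau$.

*Step 1 (typical starting points).* Call an arc alive at $s$ *quiet* if $J\subset I$ and, for every $r\le2\sqrt\tau$, the mean of $|\rho-\rho(s,\gamma(s))|$ over $\{t\in J,\ |y-\gamma(t)|<r\}$ is at most $2^{-d}\eta$.

The bounded functions
$$\omega_l(t,x)=\sup_{r\le1/l}\big\langle|\rho_t-\rho_t(x)|\big\rangle_{B(x,r)}$$
decrease to zero almost everywhere. Consequently, for almost every arc and a.e. $s\in I$, we have $\omega_l(s,\gamma(s))\to0$, and $s$ is a Lebesgue point of $\rho(t,\gamma(t))$ and of every $\omega_l(t,\gamma(t))$. Such an arc is quiet for all small $\tau$, whatever $\eta$ is.

By Fubini's theorem and (B.1), almost every $s$ has three properties:

- almost every arc alive at $s$ is quiet for small $\tau$;
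- the positions at time $s$ of the arcs alive then are distributed as $\rho_s\,dx$;
- $s$ is a Lebesgue point of $\|v_t\|^2_{L^2(B_R)}$.

Fix such an $s$. Let $\beta_\tau$ be the distribution at time $s$ of the arcs that are alive but not quiet. Its mass tends to zero with $\tau$. Let $A_\tau$ be the set of $x$ with $B(x,r_0)\subset B_R$ and
$$\beta_\tau(B(x,r))\le\frac{|B_r|}{4K}\ \text{ for all }r>0,\qquad\langle|v|^2\rangle_{J\times B(x,r_0)}\le\frac\delta\tau.$$
The Hardy–Littlewood and Chebyshev inequalities give $|B_R\setminus A_\tau|\to0$.

*Step 2 (nested tubes).* Fix $x\in A_\tau$. Starting from $P_0\equiv x$, we construct $P_j\in\mathbb P_k$ with $P_j(s)=x$ such that the tubes $T_j=\{t\in J,\ |y-P_j(t)|<r_j\}$ are nested and
$$\langle|v-\dot P_j|^2\rangle_{T_j}\le\delta r_j^2/\tau^2.$$
This holds for $j=0$. Suppose it holds for $j$.

An arc that is in $B(x,r_j/2)$ at time $s$, and leaves $T_j$ during $J$, accumulates $\int|\dot\gamma-\dot P_j|^2\ge r_j^2/(4\tau)$ inside $T_j$. By (B.1),
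$$\pi\{\text{such arcs}\}\le4K\delta\,|B_{r_j}|.\tag{B.4}$$
The arcs in $B(x,r_j/2)$ at time $s$ have mass at least $|B_{r_j/2}|/K$, and at least three quarters of that mass is quiet. By (B.4) and the choice of $\delta$, some quiet arc stays in $T_j$ throughout $J$.

The tube of radius $2r_j$ around that arc contains $T_j$. Hence $\langle|\rho-c|\rangle_{T_j}\le\eta$ for some $c$. After a zoom, Lemma 4 gives $P_{j+1}$, with $|P_{j+1}-P_j|\le r_j/4$ on $J$. This completes the induction.

The $P_j$ converge to some $P^x\in\mathbb P_k$. Apart from the mass in (B.4), all arcs starting in $B(x,r_j/2)$ stay within $2r_j$ of $P^x$ on $J$.

*Step 3 (Lipschitz dependence and uniqueness).* Let $x,y\in A_\tau$ with $r_j/16<|x-y|\le r_j/4$. The ball $B(x,r_j/4)$ lies in both $B(x,r_j/2)$ and $B(y,r_j/2)$. Its mass exceeds twice the bound in (B.4). So some arc stays within $2r_j$ of both $P^x$ and $P^y$, and $\sup_J|P^x-P^y|\le64|x-y|$. The map $x\mapsto P^x$ is also bounded, so it is Lipschitz on $A_\tau$.

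Let $\pi_x$ be the conditional law of the polynomial of an arc alive at $s$, given $\gamma(s)=x$. By Lebesgue differentiation, for a.e. $x$ it is the weak limit of the conditional laws given $\gamma(s)\in B(x,r)$. Step 2 and the portmanteau theorem give
$$\pi_x\{P^x\}\ge1-2^{d+2}K^2\delta\qquad\text{for a.e. }x\in A_\tau.$$
Let $\tau\to0$ and then $\delta\to0$, along sequences. It follows that $\pi_x$ is a point mass for a.e. $x$. For one fixed $\delta$, its location agrees almost everywhere on each $A_\tau$ with the Lipschitz map above. ∎

**Proposition 2 (Regularity of limit flows).** Let a limit flow in $B_R$ satisfy $\|v\|_{L^2(Q_R)}\le\Lambda$. For $R'<R$, we have $|v|+|\nabla v|\le C(R,R',\Lambda)$ a.e. on $Q_{R'}$. Moreover, for almost every arc,
$$|\nabla v(t,\gamma(t))|\le C_0/|I|\quad\text{for a.e. }t\in I.\tag{B.5}$$

*Proof.* Call a time *typical* if Lemma 5 applies and the arcs alive at that time have position density $\rho$.

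*Step 1 (the reciprocal density is polynomial along arcs).* Fix a typical $s$. By Lipschitz extension and Rademacher's theorem, $x\mapsto P^{s,x}$ is approximately differentiable almost everywhere. Its differential is a matrix polynomial $F^x(t)$ of degree at most $k$, with $F^x(s)=\mathrm{Id}$.

Let $t$ be another typical time. An arc is determined by its polynomial and one time at which it is alive. So $x\mapsto P^{s,x}(t)$ and $y\mapsto P^{t,y}(s)$ are almost everywhere inverse maps between the two sets of positions of the arcs alive at both times. The first carries the restriction of $\rho_s\,dx$ to the restriction of $\rho_t\,dy$. The area formula on each Lipschitz piece gives
$$\rho_t(P^{s,x}(t))\,|\det F^x(t)|=\rho_s(x).$$

Use Fubini's theorem, and let $s$ range over a countable dense set of typical times. By continuity in $t$, almost every arc has $K^{-2}\le\det F\le K^2$ on $I$. Furthermore, $1/\rho(t,\gamma(t))$ agrees a.e. on $I$ with a polynomial $p_\gamma$ of degree at most $dk$. Since $0<p_\gamma\le K$ on $I$, Markov's inequality gives $|\dot p_\gamma|\lesssim1/|I|$.

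*Step 2 (integrability improves).* For $f\in C_c^\infty((0,1)\times B_R)$, (B.1) gives
$$\int v\cdot\nabla f=\int(\partial_tf+v\cdot\nabla f)=\int\!\!\int_Ip_\gamma\,\frac d{dt}f(t,\gamma)\,dt\,d\pi=-\int\!\!\int_I\dot p_\gamma\,f(t,\gamma)\,dt\,d\pi.$$
Apply Hölder's inequality for $dt\,d\pi$, followed by (B.2). For $R_3<R_2\le R$ and $q\ge2$, this yields
$$\|\operatorname{div}v\|_{L^q(Q_{R_3})}\lesssim1+\|v\|_{L^q(Q_{R_2})}.$$

Because $v_t$ is a gradient, the interior Calderón–Zygmund estimate then bounds $v$ in $L^q_tW^{1,q}_x$ on a smaller ball. On that ball, the Gagliardo–Nirenberg inequality reads
$$\int|v_t|^{q(1+1/d)}\lesssim\|v_t\|_{W^{1,q}}^q\|v_t\|_{L^1}^{q/d}.$$
Together with (B.3), it raises the space-time exponent from $q$ to $q(1+1/d)$.

Start from $q=2$ and fix $R''\in(R',R)$. Finitely many steps bound $v$ in $L^q_tW^{1,q}(B_{R''})$ with $q>d$, and hence in $L^q_tL^\infty(B_{R''})$. An arc crossing $B_{R''}\setminus B_{R'}$ satisfies $R''-R'\le|I|^{1-1/q}\|v\|_{L^q_tL^\infty_x}$. Almost every arc meeting $B_{R'}$ therefore has $|I|\ge c(R,R',\Lambda)>0$. Markov's inequality now bounds $v$ on $Q_{R'}$.

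*Step 3 (the full gradient).* For a.e. $t$, the field $v_t$ lies in $W^{1,q}_{\rm loc}(B_R)$ with $q>d$. It is thus differentiable almost everywhere, with symmetric derivative. The maps in Step 1 pull null sets back to null sets. We may therefore take the approximate differential of the identity $v_t(P^{s,x}(t))=\dot P^{s,x}(t)$, which gives $\nabla v\,F=\dot F$ along almost every arc. Lemma 3 yields (B.5). The lower bound on $|I|$ then bounds $\nabla v$ on $Q_{R'}$. ∎

### B.4 From limit flows to the estimate

The constant in (B.5) does not depend on $\Lambda$. This is what allows an iteration over scales. Put $\theta=e^{-C_0}/64$. Given $\delta\in(0,1)$ and a flow, call $T=T(P,r)$ *good* if there is a field $w$ on $T$, $C_0$-Lipschitz in $x$, such that
$$w(t,P(t))=\dot P(t)\ \text{ for a.e. }t,\qquad\langle|v-w|^2\rangle_T\le\delta^2r^2.$$

**Lemma 6 (Good tubes).** There are $\delta,\eta>0$ such that every flow has the following properties.

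(a) Suppose $T(P,r)$ is good and $\langle|G|^2\rangle_{T(P,r)}\le\eta r^2$. For every $s\in[0,1]$ there is a good tube $T(P',\theta r)$ with $P'(s)=P(s)$ and $\|P'-P\|\le\theta r$.

(b) If $T(P,r)$ and $T(P',r)$ are good and $|P(s)-P'(s)|\le8\theta r$ for some $s$, then $\|P-P'\|\le r/4$.

*Proof.* Zoom so that $P=0$ and $r=1$. On a ball of fixed radius, a function with bounded Lipschitz constant satisfies
$$\sup|f|\lesssim\|f\|_{L^2}^{2/(d+2)}+\|f\|_{L^2}.\tag{B.6}$$

(b) Let $w,w'$ be the two comparison fields. As long as $|P'(t)|\le1/2$,
$$|\dot P'(t)|\le C_0|P'(t)|+\sup_{B(P'(t),1/2)}|w_t-w'_t|.$$
By (B.6), the last term has integral $O(\delta^{2/(d+2)})$ over those times. Gronwall's inequality, forward and backward from $s$, gives $\|P'\|\le e^{C_0}(8\theta+C\delta^{2/(d+2)})$. This is at most $1/4$ for small $\delta$.

(a) Fix a small $\delta$ and suppose that no $\eta$ works. Take counterexamples $v^n$, with comparison fields $w^n$, times $s_n$, and $G^n\to0$ in $L^2(Q_1)$. Since $|w^n|\le C_0|x|$, the $v^n$ are bounded in $L^2(Q_1)$ independently of $\delta$. By Lemma 2, a subsequence converges to a limit flow $v$ in $B_{1/2}$.

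By Proposition 2, $v$ is Lipschitz in $x$ on $Q_{1/4}$, with a constant independent of $\delta$. Apply (B.6) to $v-w^n$ for one large $n$. On $Q_{1/4}$ we obtain
$$|v(t,x)|\le C_0|x|+e(t),\qquad\int_0^1e\le C\delta^{2/(d+2)}\le\theta e^{-C_0},$$
provided $\delta$ was chosen small enough.

The integral curve through any $(s,x)\in Q_{2\theta}$ therefore satisfies $|\gamma|\le e^{C_0}|x|+\theta<1/4$ on all of $[0,1]$. So almost every arc meeting $B_{2\theta}$ has $I=[0,1]$. By (B.5), $v$ is $C_0$-Lipschitz in $x$ on $Q_{2\theta}$.

Let $P'_n\in\mathbb P_k$ be the integral curve of $v$ through $(s_n,0)$. Then $\|P_n'\|\le\theta$, so $T(P'_n,\theta)\subset Q_{2\theta}$. Since $v^n\to v$ in $L^2$, this tube is good for $v^n$ when $n$ is large, with comparison field $v$. This is a contradiction. ∎

**Proof of Theorem 1.** The paths stay in $\Omega$, so (2) gives $\|v\|\lesssim1+\varepsilon$. If $\varepsilon\ge1$, take $w=0$. Assume now that $\varepsilon<1$, and pass to the periodic flow.

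*Step 1 (stopping).* There is a constant $r_0\ge1$ such that every tube of radius $r_0$ with constant center is good, with $w=0$, and satisfies
$$\langle|G|^2+\varepsilon^2\rangle_{T(P,r)}\le\eta r^2.\tag{B.7}$$
Put $r_j=\theta^jr_0$. For each $z=(s,x)\in[0,1]\times\Omega$, start from $P_0^z\equiv x$ and apply Lemma 6(a) as long as (B.7) holds. This gives nested good tubes $T_j^z=T(P^z_j,r_j)$ with $P_j^z(s)=x$.

Let $j(z)\ge1$ be the first index at which (B.7) fails. It is bounded uniformly in $z$, because $\varepsilon>0$. Write $T^z=T(P^z,r^z)$ for this last tube. For $j<j(z)$, summing the increments of the centers gives
$$\|P^z-P^z_j\|\le2\theta r_j,\qquad T^z\subset T(P_j^z,3\theta r_j).\tag{B.8}$$

For any $z,z'$ and $t$, we claim that
$$\|P^z-P^{z'}\|\lesssim\ell,\qquad\ell:=|P^z(t)-P^{z'}(t)|+r^z+r^{z'}.\tag{B.9}$$
If $\ell>\theta r_0$, this holds because all centers are uniformly bounded. Otherwise take the largest $j$ with $\ell\le\theta r_j$. Then $j<\min(j(z),j(z'))$, and $|P_j^z(t)-P_j^{z'}(t)|\le5\theta r_j$. Lemma 6(b) and (B.8) give $\|P^z-P^{z'}\|\le r_j\le\ell/\theta^2$.

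*Step 2 (covering).* Select a maximal disjoint family of the tubes $T^z$, greedily in order of decreasing radius. It is finite; denote its members by $T^{z_i}$. They lie in a fixed bounded cylinder and violate (B.7), so
$$\sum_i(r^{z_i})^2|T^{z_i}|\le\eta^{-1}\int_{\bigcup_iT^{z_i}}(|G|^2+\varepsilon^2)\lesssim\varepsilon^2.\tag{B.10}$$

Let $\hat T_i=T^{z_i}_{j(z_i)-1}$ be the preceding tube in the chain of $z_i$. These tubes cover $[0,1]\times\Omega$. Indeed, any $T^z$ meets some $T^{z_i}$ with $j(z_i)\le j(z)$. For $j=j(z_i)-1$, (B.8) puts $P_j^z$ and $P_j^{z_i}$ within $6\theta r_j$ of each other at a meeting time. Lemma 6(b) gives $\|P_j^z-P_j^{z_i}\|\le r_j/4$, and hence $z\in\hat T_i$.

*Step 3 (Lipschitz extension).* For $(t,x)\in[0,1]\times\Omega$, take the first $i$ with $(t,x)\in\hat T_i$, and set
$$g(t,x)=|v(t,x)-\dot P^{z_i}(t)|+r^{z_i}.$$
Goodness of $\hat T_i$, (B.8) and Markov's inequality give $\langle|v-\dot P^{z_i}|^2\rangle_{\hat T_i}\lesssim(r^{z_i})^2$. Since $|\hat T_i|=\theta^{-d}|T^{z_i}|$, (B.10) yields $\|g\|\lesssim\varepsilon$.

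By (B.9) and Markov's inequality, there is a constant $C_1$ such that, for $x,y\in\Omega$,
$$|v(t,x)-v(t,y)|\le C_1\big(|x-y|+g(t,x)+g(t,y)\big).$$
For $x\in\mathbb R^d$ and each coordinate $l$, define
$$w^l(t,x)=\operatorname*{ess\,inf}_{y\in\Omega}\big\{v^l(t,y)+C_1g(t,y)+C_1|x-y|\big\},$$
and set $w=0$ on any exceptional null set of times. Each $w^l$ is measurable and $C_1$-Lipschitz in $x$. The two-point inequality gives $w^l\ge v^l-C_1g$ on $\Omega$. At Lebesgue points of $v_t^l+C_1g_t$, we also have $w^l\le v^l+C_1g$. Hence $\|v-w\|\lesssim\varepsilon$. ∎
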